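# From Asymptotic to Uniform Bounds for Mixed Populations of Conformists, Nonconformists, and Imitators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-mixed population of conformists, nonconformists, and imitators of the highest earners can fluctuate forever. Aghaeeyan and Ramazi proved that, for fixed payoffs and population proportions satisfying three nondegeneracy assumptions, the invariant measures concentrate on the equilibria as the population size $N$ grows. We remove these assumptions and obtain bounds at every finite size. Suppose that agents are activated uniformly at random, payoffs lie in $[0,1]$, and each $2\times2$ payoff matrix in the population belongs to at least $m\ge1$ best responders. From any initial state, the expected mean regret and the expected fluctuation amplitude per round of $N$ revisions, averaged over $T$ rounds, are at most $C(m^{-1/2}+T^{-1})$, where $C$ is an absolute constant. The order $m^{-1/2}$ is optimal among bounds depending on $m$ alone. Under invariant measures, the worst-case regret and amplitude vanish as $N\to\infty$ if and only if the smaller of $1/m$ and the proportion of imitators tends to zero. When $m$ is at least a fixed fraction of $N$, the concentration is exponential in $N$.

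## 1 Introduction

When choosing between two products, investments, or health measures, some people work out which option pays them more, while others copy whoever is doing best. The former are *best responders*. They are *conformists* if an option becomes more attractive to them as it spreads, and *nonconformists* if it becomes less attractive. The latter are *imitators*.

Finite populations of such agents need not settle. Perpetual fluctuations occur among best responders [9], among imitators [6], and in mixtures of the two [7]. Using the stochastic approximation theory of Roth and Sandholm [10], Aghaeeyan and Ramazi showed that the invariant measures nevertheless concentrate on equilibria in the large-population limit. They treated best responders in [2], mixed populations in [1], and imitators in [3]. In two-action anonymous games and aggregative games with small individual influence and no imitators, Babichenko [4, 5] gave best-reply dynamics that reach approximate equilibria in quasi-linear time and play them with frequency exponentially close to one.

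For mixed populations, the strongest limit theorem we know of is [1, Theorem 3]. It keeps the payoffs, the number of types, and the population proportions fixed, requires three nondegeneracy assumptions, and gives no rate. It therefore does not say how close to equilibrium a given population stays, or how soon.

We show that the answer is governed by the size $m$ of the smallest group of best responders sharing a payoff matrix. We keep the model of [1]: the population is well mixed, activation is uniform, and every imitator shares her payoff matrix with some best responder. Payoffs are normalized to $[0,1]$. There are three contributions.

*(i)* For all payoff matrices and any number of types, the expected regret and the expected amplitude per round, averaged over $T$ rounds from any initial state, are $O(m^{-1/2}+T^{-1})$ with an absolute constant (Theorem 2).

*(ii)* If $m$ is at least a fixed fraction of $N$, the invariant measures concentrate exponentially fast (Theorem 3). In particular, the main theorem of [1] holds without its three assumptions and with an exponentially small error (Corollary 1).

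*(iii)* The order $m^{-1/2}$ cannot be improved as a function of $m$, and a bounded group of best responders can keep an arbitrarily large population oscillating (Theorem 4). This yields a necessary and sufficient condition for the worst-case fluctuations to vanish (Corollary 2).

Two ideas come from earlier work. One is to follow the drift of the proportion of $\mathtt A$-players, as in the abstract dynamics of [1, 2]. The other is that the type attaining the highest utility best responds with the strategy attaining it, which is used in the appendix of [1]. In place of stochastic approximation, we count crossings of intervals, in the spirit of Doob's upcrossing inequality. The main new step is Lemma 7, which controls the motion that occurs while nobody is earning the highest attainable utility.

### Notations

We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$, and $y^-=\max\{-y,0\}$. The strategy other than $s\in\{\mathtt A,\mathtt B\}$ is $\bar s$. For an event $X$, $\mathbb E[Y;X]=\mathbb E[Y\mathbf 1_X]$. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

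## 2 Problem Formulation

There are $N$ agents of $P$ types. Type $p$ has a $2\times2$ payoff matrix $\pi_p$. When the proportion of $\mathtt A$-players is $x$, its utility for strategy $s$ is
$$u_p^s(x)=\pi_p(s,\mathtt A)\,x+\pi_p(s,\mathtt B)\,(1-x).$$
Put $u^s(x)=\max_{p}u_p^s(x)$. A common increasing affine transformation of all payoffs does not affect the dynamics below, so we take all payoffs in $[0,1]$. All these utilities are then $1$-Lipschitz.

Type $p$ contains $n_p\ge1$ best responders and any number of imitators, possibly none. Let $\zeta$ be the proportion of imitators in the population, and set
$$m=\min_p n_p,\qquad H=\sum_{p=1}^P\frac1{n_p}.$$
Then $P\le N/m$ and $H\le N/m^2$.

At each index $k=0,1,\dots$, an agent is drawn uniformly from $[N]$, independently of the past, and revises her strategy.

- A best responder of type $p$ chooses $\mathtt A$ if $u_p^{\mathtt A}(x(k))\ge u_p^{\mathtt B}(x(k))$, and $\mathtt B$ otherwise.
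- An imitator chooses $\mathtt A$ if the highest utility among current $\mathtt A$-players is at least the highest among current $\mathtt B$-players, and $\mathtt B$ otherwise. A maximum over the empty set is $-\infty$.

Nothing else is assumed about the payoffs. In particular, thresholds or utility lines may coincide.

The *configuration* $\sigma$ lists the strategies of all agents. The best responders of each type form a group, and so do its imitators. Group $g$ has population proportion $\theta_g$, and $x_g$ is its number of $\mathtt A$-players divided by $N$. The *population state* is $\boldsymbol x=(x_g)\in\mathcal X=\prod_g[0,\theta_g]$.

Both $\sigma(k)$ and $\boldsymbol x(k)$ are Markov chains. An invariant measure of the latter lifts to one of the former by placing the $\mathtt A$-players uniformly within each group, and we use the same symbol for both. Invariant measures are always probability measures.

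**Definition 1.** *Round* $j\ge0$ consists of the revisions at indices $jN,\dots,(j+1)N-1$. Its *amplitude* is
$$D_j=\max_{jN\le k\le(j+1)N}x(k)-\min_{jN\le k\le(j+1)N}x(k).$$
The *regret* of an agent playing $s$ is $(u_p^{\bar s}(x)-u_p^s(x))^+$ if she is a best responder of type $p$, and $(u^{\bar s}(x)-u^s(x))^+$ if she is an imitator. The *mean regret* $G(\boldsymbol x)$ is the average over all agents, and $G_j=G(\boldsymbol x(jN))$.

For fixed payoffs and proportions, $G$ is a continuous function on $\mathcal X$ that does not depend on $N$.

**Example 1.** Suppose that $m$ contrarian investors are followed by $M$ imitators, where $1\le M\le N-2m$. Put $\tau=M/(2N)$. Type 1 consists of the $m$ investors, who are best responders with
$$u_1^{\mathtt A}(x)=\tfrac34-\tfrac14(x-\tau),\qquad u_1^{\mathtt B}(x)=\tfrac34+\tfrac14(x-\tau).$$
Type 2 consists of the imitators and the remaining $N-M-m$ best responders, with $u_2^{\mathtt A}=0$ and $u_2^{\mathtt B}=\frac14$. The investors are always the highest earners. If they all play $\mathtt A$ when $x$ rises past $\tau$, the imitators keep choosing $\mathtt A$ until an investor revises. The resulting overshoot depends on $m$, and increasing $N$ alone does not remove it (Theorem 4).

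Our aim is to bound $D_j$ and $G_j$ simultaneously for all populations.

## 3 Background

In the *clocked process*, each agent revises whenever her own Poisson clock of rate one rings, and the clocks are independent. The configurations after successive rings form the discrete chain, which is independent of the sequence of ring times. The two processes have the same invariant measures.

Let $\mathcal L$ be the generator of the clocked process. For every function $\phi$, the process $\phi(\sigma_t)-\int_0^t\mathcal L\phi(\sigma_v)\,dv$ is a martingale (Dynkin's formula). In particular, $\mathbb E_\mu\mathcal L\phi=0$ for every invariant measure $\mu$.

We use three standard estimates.

- A Poisson variable with mean $r/4$ is at least $r$ with probability at most $e^{-r/2}$.
- For a positive integer $n$, a Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$.
- If $Y$ is a function of $n$ independent variables, each of which can change it by at most $b$, then $\mathbb P[Y\ge\mathbb EY+t]\le e^{-2t^2/(nb^2)}$ for $t>0$ (McDiarmid's inequality [8]).

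## 4 The link to the continuous-time dynamics

The continuous-time population dynamics of [1, Definition 4] are the differential inclusion
$$\dot x_g\in\{\beta\theta_g-x_g:\beta\in\mathcal B_g(\boldsymbol x)\}.\tag{1}$$
Here $\mathcal B_g=\{1\}$ if group $g$ strictly prefers $\mathtt A$, $\mathcal B_g=\{0\}$ if it strictly prefers $\mathtt B$, and $\mathcal B_g=[0,1]$ otherwise.

Best responders of type $p$ strictly prefer $s$ if $u_p^s(x)>u_p^{\bar s}(x)$. Imitators strictly prefer $s$ if $u^s(x)>u^{\bar s}(x)$ and this inequality also holds when each maximum is restricted to the types in which its strategy is being played. Let $\mathcal Q$ be the set of equilibria of (1).

**Theorem 1** ([1, Theorem 3]). *Fix the payoffs and the proportions $\theta_g$, with distinct thresholds in $(0,1)$, and suppose that Assumptions 1–3 of [1] hold. For each $N$ such that all $N\theta_g$ are integers, let $\mu_N$ be an invariant measure. Then $\mu_N(\mathcal O)\to1$ for every open set $\mathcal O\supseteq\mathcal Q$.*

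The three assumptions exclude certain coincidences among the thresholds, the sums of population proportions, and the utility lines. We use neither them nor Theorem 1. Our bounds relate to that theorem through the following observation.

**Lemma 1.** *If every type has a positive proportion of best responders, then $\mathcal Q=\{\boldsymbol x\in\mathcal X:G(\boldsymbol x)=0\}$.*

All proofs are in the appendix.

## 5 Main results

**Theorem 2.** *There is an absolute constant $C$ with the following property. For any population as in Section 2, let*
$$\varepsilon=\min\Big\{\frac1{\sqrt m},\ \ \sqrt{\frac PN}+\zeta H,\ \ N^{-1/3}+\zeta\Big\}.$$
*Then, for every initial distribution and every integer $T\ge1$,*
$$\frac1T\sum_{j=0}^{T-1}\mathbb E[D_j+G_j]\le C\Big(\varepsilon+\frac1T\Big).\tag{2}$$
*In particular, every invariant measure $\mu$ satisfies $\mathbb E_\mu[D_0+G]\le C\varepsilon\le C/\sqrt m$.*

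The payoffs and proportions may vary arbitrarily with $N$, and there may be as many as $N/m$ types. The number of rounds needed to reach average accuracy $O(m^{-1/2})$ is $O(\sqrt m)$, whatever the population size.

When all groups of best responders are macroscopic, deviations of a fixed size are exponentially rare.

**Theorem 3.** *For all $\kappa,\delta\in(0,1)$ there are $C_1,c_1>0$, depending only on $\kappa$ and $\delta$, such that every invariant measure $\mu$ of every population with $m\ge\kappa N$ satisfies*
$$\mathbb P_\mu[D_0>\delta]+\mu(G>\delta)\le C_1e^{-c_1N}.$$

**Corollary 1.** *Fix any payoffs and any proportions that give every type a positive proportion of best responders. For every open $\mathcal O\supseteq\mathcal Q$ there are $C_1,c_1>0$ such that*
$$\mu_N(\mathcal O)\ge1-C_1e^{-c_1N}$$
*for all feasible $N$ and all invariant measures $\mu_N$.*

The next result shows that the dependence on $m$ in Theorem 2 can be neither improved nor removed.

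**Theorem 4.**

1. *For every sufficiently large odd $N$, there is a population with two types, no imitators, and $m\ge N/4$, such that $\mathbb E_\mu D_0\ge c/\sqrt m$ and $\mathbb E_\mu G\ge c/\sqrt m$ for every invariant measure $\mu$.*
2. *For all $m\ge1$ and $\zeta_*>0$ there is $c_2>0$ such that, whenever $N$ is sufficiently large and $\zeta_*N\le M\le N-2m$, every invariant measure $\mu$ of Example 1 satisfies $\mathbb E_\mu D_0\ge c_2$ and $\mathbb E_\mu G\ge c_2$.*

**Corollary 2.** *Let $(N,m,M)$ run through a sequence with $N\to\infty$, $m\ge1$, and $0\le M\le N-2m$. Take the supremum of $\mathbb E_\mu G$ over all populations with $N$ agents, $M$ imitators, and $\min_pn_p=m$, and over all their invariant measures. This supremum tends to zero if and only if*
$$\min\{1/m,\ M/N\}\to0.$$
*The same holds for $\mathbb E_\mu D_0$.*

**Remark 1.** These are worst-case statements, and a particular population may do better. The rate $m^{-1/2}$ is shown to be attained with $m$ of order $N$. We do not claim that $\varepsilon$ is optimal for every combination of $N$, $m$, $P$, and $\zeta$. Also, $D_j$ measures one round. The amplitude over several rounds is at most the sum of their amplitudes, and we make no claim about the range of $x$ over infinite time.

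## 6 Supporting Results

Let $K=Nx$. We call the values $0,\dots,N$ of $K$ *levels*, and a pair of consecutive levels an *edge*.

Let $W^+$ be the number of $\mathtt B$-players who would choose $\mathtt A$ if activated, and $W^-$ the number of $\mathtt A$-players who would choose $\mathtt B$. In the clocked process, $K$ jumps by $\pm1$ at rate $W^\pm$. Put $W=W^++W^-\le N$, and define the *drift* $d=(W^+-W^-)/N$.

Let $f(z)$ be the population proportion of best responders who choose $\mathtt A$ at level $z$. When the imitators choose $s$, the drift is $d_s(K)$, where
$$d_{\mathtt B}(z)=f(z)-z/N,\qquad d_{\mathtt A}(z)=d_{\mathtt B}(z)+\zeta.\tag{3}$$

**Definition 2.** The *leader* at level $z$ is the pair $(p,s)$ maximizing $u_p^s(z/N)$, with ties resolved first in favor of $\mathtt A$ and then of the smallest $p$. A pair $(p,s)$ is *present* if some best responder of type $p$ plays $s$, and *absent* otherwise.

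**Lemma 2.** *Let $(p,s)$ be the leader at level $z$.*

1. *Best responders of type $p$ choose $s$ at $z$. They also do so at all higher levels or at all lower levels.*
2. *If $K=z$ and $(p,s)$ is present, the imitators choose $s$.*
3. *The levels at which a given pair leads form an interval. All levels split into at most $3P$ intervals, called* pieces, *on each of which the leader and $f$ are constant.*

The next lemma bounds regret in terms of amplitude. Let $\rho(k)$ be the imitators' regret, evaluated at $x(k)$, for the strategy they would choose at index $k$.

**Lemma 3.** *For integers $0\le h\le k$ and $j\ge1$,*
$$\mathbb P[\rho(k)>4h/N]\le(1-m/N)^h,\tag{4}$$
$$\mathbb EG_{j+1}\le e^{-1}\mathbb EG_j+2\,\mathbb ED_j+4\zeta/m.\tag{5}$$

The rest of this section concerns the clocked process on a random unit interval. Fix $T$, and draw $\iota$ uniformly from $\{0,\dots,2T-1\}$, independently of the process. Shift time so that $[\iota,\iota+1]$ becomes $[0,1]$, and let the history $\mathcal F_t$ include $\iota$. Let $\bar\mu$ be the law of $\sigma_t$ for $t$ uniform in $[0,1]$. By telescoping,
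$$|\mathbb E\phi(\sigma_1)-\mathbb E\phi(\sigma_0)|\le1/T\quad\text{whenever }0\le\phi\le1.\tag{6}$$

For a set $\mathcal E$ of edges, let $g(z)$ count its edges below level $z$, and define
$$R(\mathcal E)=\max_{[0,1]}g(K_t)-\min_{[0,1]}g(K_t),\qquad R^\uparrow(\mathcal E)=\max_{0\le v\le t\le1}\big(g(K_t)-g(K_v)\big).$$
Define $R^\downarrow(\mathcal E)$ like $R^\uparrow(\mathcal E)$, with $-g$ in place of $g$. The first part of the next lemma shows that it suffices to control motion in one direction, which may be chosen separately for each set of edges.

**Lemma 4.**

1. $\mathbb ER(\mathcal E)\le2\min\{\mathbb ER^\uparrow(\mathcal E),\mathbb ER^\downarrow(\mathcal E)\}+N/T$.
2. $\bar\mu(\text{the leader at level }K\text{ is absent})\le4H$.

Fix $\eta\in(0,1]$. We split each piece into at most two intervals, called *cells*.

- If the leader's strategy is $\mathtt B$, the levels with $d_{\mathtt B}<-\eta$ form a *$\mathtt B$-guarded* cell. On the other cell, $d\ge-\eta$ in every configuration.
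- If it is $\mathtt A$, the levels with $d_{\mathtt A}>\eta$ form an *$\mathtt A$-guarded* cell. On the other cell, $d\le\eta$ in every configuration.

There are at most $6P$ cells. The edges of a cell are those with both ends in it. While its leader is present, a $\mathtt B$-guarded cell has $d<-\eta$ and so resists upward motion.

A *passage* of $[a,a+\ell]$ is a time interval within $[0,1]$ during which $K$ goes from $a$ to $a+\ell$ without leaving $[a,a+\ell]$. Put
$$\psi(y)=\eta^{-2}(e^{\eta y}-1-\eta y).$$

**Lemma 5.** *Let $I=\{a,\dots,a+\ell-1\}$. Then*
$$\ell^2\,\mathbb P[\text{a passage of }[a,a+\ell]\text{ occurs}]\le N\bar\mu(K\in I)+2\ell N\,\mathbb E_{\bar\mu}[d^+;K\in I].\tag{7}$$
*If $[a,a+\ell]$ lies in a $\mathtt B$-guarded cell, then also*
$$\psi(\ell)\,\mathbb P[\text{a passage occurs with the leader present throughout}]\le N\bar\mu(K\in I).\tag{8}$$

**Lemma 6.** *Let $\mathcal K$ be the union of at most $J$ disjoint intervals of levels, where $J\ge1$, and let $\mathcal E$ be the set of edges inside these intervals. For either choice of sign,*
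$$\mathbb ER(\mathcal E)\le CN\Big(\sqrt{J/N}+\mathbb E_{\bar\mu}[d^\pm;K\in\mathcal K]+1/T\Big).$$

These lemmas suffice when $H$ is small. With many types, however, Lemma 4 no longer shows that the current leader is usually present. The next lemma avoids this question. Its proof shows that a long upward move either reaches cells whose leaders have been absent for a long time, which cannot happen often, or meets enough present leaders for (8) to make the move unlikely.

**Lemma 7.** *Suppose $m\ge4$, $N\ge m^{3/2}$, and $\eta=m^{-1/2}$. The set $\mathcal G$ of edges of the $\mathtt B$-guarded cells satisfies*
$$\mathbb ER^\uparrow(\mathcal G)\le CN(\eta+1/T).$$
*The same bound holds for $R^\downarrow$ and the $\mathtt A$-guarded cells.*

**Proposition 1.** *The set $\mathcal E_0$ of all edges satisfies $\mathbb ER(\mathcal E_0)\le CN(\varepsilon+1/T)$.*

## 7 Concluding Remarks

In the well-mixed model with uniform activation, nondegeneracy of the payoffs is not needed for concentration on equilibria. A population stays near equilibrium on average as soon as each of its payoff matrices is shared by many best responders. Population size alone does not suffice, since a few high earners followed by many imitators can sustain macroscopic oscillations even with affine utilities. The exact worst-case rate as a joint function of $N$ and $m$ remains open.

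## Appendix

### Proof of Lemma 1

If $G=0$, every group that strictly prefers a strategy plays only that strategy, so $\boldsymbol x\in\mathcal Q$.

Conversely, let $\boldsymbol x\in\mathcal Q$. By (1), the best responders have zero regret. Suppose $u^s(x)>u^{\bar s}(x)$, and let type $p$ attain $u^s(x)$. Its best responders strictly prefer $s$ and hence play it. The utility $u^s(x)$ is therefore being earned, so the imitators strictly prefer $s$ and play it too. Thus $G=0$. $\square$

### Proof of Lemma 2

We have $u_p^s=u^s\ge u^{\bar s}\ge u_p^{\bar s}$ at $z/N$, and the first inequality is strict if $s=\mathtt B$. So type $p$ best responds with $s$, and if one of its agents plays $s$, the imitators choose $s$. Since $u_p^{\mathtt A}-u_p^{\mathtt B}$ is affine, the choice of type $p$ changes at most once as the level increases. This proves parts 1 and 2.

The set where a given pair leads is defined by strict or weak affine inequalities, so it is an interval. There are at most $2P$ such intervals, and $f$ changes across at most $P$ edges. $\square$

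### Proof of Lemma 3

Let $(p,s)$ be the leader at index $k-h$. With probability at least $1-(1-m/N)^h$, a best responder of type $p$ is activated at one of the indices $k-h,\dots,k-1$. We show that $\rho(k)\le4h/N$ in this case.

Otherwise $|u^{\mathtt A}-u^{\mathtt B}|>4h/N$ at $x(k)$. Since $x$ moves by at most $h/N$, it follows that $u_p^s-u^{\bar s}>2h/N$ at $x(k-h)$. Hence $u_p^s>u^{\bar s}$ at all indices from $k-h$ to $k$. The activated best responder therefore plays $s$ at index $k$ and earns more than every $\bar s$-player. The imitators choose $s$, so $\rho(k)=0$, a contradiction. This proves (4).

Since $\rho\le1$, for $k\ge N$ we obtain
$$\mathbb E\rho(k)\le\frac4N\sum_{h\ge0}(1-m/N)^h=\frac4m.$$

For a fixed strategy, regret is $2$-Lipschitz in $x$. An agent is not activated in round $j$ with probability at most $e^{-1}$, independently of the past, and then her regret grows by at most $2D_j$. If she is last activated at index $k$ of the round, her final regret is at most $2D_j$ for a best responder and $\rho(k)+2D_j$ for an imitator. Each index $k$ activates an imitator with probability $\zeta$, independently of $\rho(k)$. Averaging over the agents gives (5). $\square$

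### Proof of Lemma 4

Write
$$R(\mathcal E)=\big[\max_tg(K_t)-g(K_0)\big]+\big[g(K_0)-g(K_1)\big]+\big[g(K_1)-\min_tg(K_t)\big].$$
The outer terms are each at most $R^\uparrow(\mathcal E)$. By (6), the middle term has mean at most $N/T$. The same argument applies to $-g$, proving part 1.

For part 2, fix $(p,s)$ and let $\phi$ be the indicator that this pair is absent. The pair can become absent only when exactly one best responder of type $p$ plays $s$, and then at rate at most one. If it is absent and these best responders choose $s$, it becomes present at rate $n_p$. Dynkin's formula and (6) give
$$n_p\,\bar\mu\big((p,s)\text{ is absent and type }p\text{ best responds with }s\big)\le1+1/T\le2.$$
Sum over all pairs and use Lemma 2(1). $\square$

### Proof of Lemma 5

Take $\phi(y)=y^2$ for (7), and $\phi=\psi$ for (8). Say that an attempt is under way at time $t$ if $K$ has stayed in $[a,a+\ell]$ since some time in $[0,t]$ at which it equaled $a$. For (8), require also that the leader has been present since that time.

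Let $Z_t=\phi(K_t-a)$ during an attempt and $Z_t=0$ otherwise. Stop $Z$ when an attempt first reaches $a+\ell$. We have $\phi\ge0$ and $\phi(0)=0$. So $Z_0=0$, starting an attempt does not change $Z$, and abandoning one replaces $\phi(K-a)$ by a value that is no larger. The expected rate of increase of $Z$ is therefore at most $\mathcal L\phi(K-a)$ during an attempt, and zero otherwise.

For $\phi(y)=y^2$ and $K\in I$,
$$\mathcal L\phi(K-a)=2(K-a)Nd+W\le2\ell Nd^++N.$$

For (8), we have $d\le-\eta$ during an attempt. Since $W\le N$ and $\cosh\eta-1\le\eta\sinh\eta$,
$$\mathcal Le^{\eta K}=e^{\eta K}\big[W(\cosh\eta-1)+Nd\sinh\eta\big]\le0.\tag{9}$$
Using $e^{\eta(K-a)}\ge1$, we get
$$\eta^2\mathcal L\psi(K-a)\le W(\cosh\eta-1)+Nd(\sinh\eta-\eta)\le N\eta^2.$$

In both cases $Z_1\ge0$, and $Z_1=\phi(\ell)$ if the passage in question occurs. Dynkin's formula gives the claims. $\square$

### Proof of Lemma 6

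By symmetry we treat $d^+$. We may assume $J\le N$, since $R(\mathcal E)\le N$. Put $\ell=\lceil\sqrt{N/J}\rceil$. Cut each interval into segments of $\ell$ edges and a remainder of fewer than $\ell$ edges.

An upward move covers at most two segments partially, and makes a passage of every other segment whose edges it covers. Summing (7) over the segments yields
$$\mathbb ER^\uparrow(\mathcal E)\le(J+2)\ell+N/\ell+2N\,\mathbb E_{\bar\mu}[d^+;K\in\mathcal K].$$
Now apply Lemma 4(1). $\square$

### Proof of Lemma 7

We treat the $\mathtt B$-guarded cells. The other case follows by exchanging the strategies and the directions, because tie-breaking enters only through Lemma 2.

*Step 1: grouping the edges.* Put $\lambda=\lceil\eta N\rceil\le2\eta N$. Cut all $N$ edges into at most $2/\eta$ *blocks*, each of at most $\lambda$ consecutive edges. A *unit* $U$ is a nonempty set consisting of all edges of $\mathcal G$ in a given block that have a given leader $(p,\mathtt B)$. Distinct units in one block thus have distinct types.

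Let $j_U$ be the number of cells that contain an edge of $U$. Since $N\ge m^{3/2}$,
$$\sum_Uj_U\le6P+2/\eta\le8\eta^2N.$$
Define $S_U=\eta|U|/(8j_U)$. Then
$$\sum_U|U|/S_U\le64\eta N.\tag{10}$$
The units with $S_U<1$ contain at most $64\eta N$ edges in total. We discard them, so that from now on $S_U\ge1$ and $|U|\ge8/\eta\ge16$.

A block is *crossed* if, during $[0,1]$, $K$ visits the level $\lambda$ below its lower end and later the level $\lambda$ above its upper end. Let $X_U$ be the event that the block of $U$ is crossed. In an upward move, all edges except those within $2\lambda$ of its two ends belong to crossed blocks. Hence
$$\mathbb ER^\uparrow(\mathcal G)\le C\eta N+\sum_U|U|\,\mathbb P[X_U].\tag{11}$$

*Step 2: passages with the leader present.* Let $r_U=\lfloor|U|/3\rfloor\ge|U|/4$, and let $U^*$ consist of the highest $r_U$ edges of $U$. These form at most $j_U$ intervals, each inside one cell. Let $Y_U$ be the event that each of these intervals has a passage with the leader present throughout.

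By convexity and $\psi(0)=0$, the sum of $\psi$ over their lengths is at least
$$j_U\,\psi(r_U/j_U)\ge\frac{|U|}{8\eta S_U}\big(e^{2S_U}-1-2S_U\big)\ge\frac{|U|e^{S_U}}{8\eta}.$$
The last step uses $e^{2S}-1-2S\ge Se^S$ for $S\ge1$. All the intervals, over all units, are edge-disjoint. Summing (8) therefore gives
$$\sum_U|U|e^{S_U}\,\mathbb P[Y_U]\le8\eta N.\tag{12}$$

*Step 3: reduction to auxiliary variables.* In Steps 4 and 5 we construct, for each unit $U$ with leader $(p,\mathtt B)$, a stopping time $t_U\le1$ and a variable $\xi_U\in\{0,1\}$. The variable $\xi_U$ is determined by $\mathcal F_{t_U}$ and the later rings of the best responders of type $p$. Its conditional mean given $\mathcal F_{t_U}$ is a constant $q_U$, and
$$q_U\ge ce^{-S_U},\qquad |U|\,\frac{1-q_U}{q_U}\le\frac{CN}m,\tag{13}$$
$$\sum_U\frac{|U|}{q_U}\,\mathbb E[\xi_U;X_U\setminus Y_U]\le CN(\eta+1/T).\tag{14}$$
We first show that this suffices.

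For distinct units $U,U'$ of one block, $\xi_U$ and $\xi_{U'}$ are uncorrelated. To see this, condition on $\mathcal F_{t_{U'}}$ on the event $\{t_U\le t_{U'}\}$. The two variables then depend on disjoint sets of independent clocks, and $\xi_{U'}-q_{U'}$ has conditional mean zero. On the complementary event, exchange $U$ and $U'$.

Fix a block containing a unit, and let $X$ be the event that it is crossed. Summing over its units, put
$$n=\sum|U|,\qquad \Xi=\sum|U|\,\xi_U/q_U.$$
Then $\mathbb E\Xi=n$, and $\operatorname{Var}\Xi\le CnN/m$ by (13). By Chebyshev's inequality,
$$n\,\mathbb P[X]\le2\,\mathbb E[\Xi;X]+n\,\mathbb P[\Xi<n/2]\le2\,\mathbb E[\Xi;X]+CN/m.$$
Sum over the at most $2/\eta$ blocks, noting that $N/(m\eta)=\eta N$:
$$\sum_U|U|\,\mathbb P[X_U]\le C\eta N+2\sum_U\frac{|U|}{q_U}\Big(\mathbb P[Y_U]+\mathbb E[\xi_U;X_U\setminus Y_U]\Big).$$
By (12), (13), and (14), this is at most $CN(\eta+1/T)$. The lemma then follows from (11).

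*Step 4: units with $m|U|/N\le e^{-S_U}$.* Here we use an agent who adopted $\mathtt B$ earlier and has not revised since.

Let $t_U$ be the first time in $[-S_U,0]$ at which the process is defined and $(p,\mathtt B)$ is present. Select the lowest-numbered best responder of type $p$ who plays $\mathtt B$ at that time. If there is no such time, put $t_U=1$ and select a fixed best responder of type $p$.

Let $\xi_U$ be the indicator that the selected agent's clock does not ring in $(t_U,t_U+S_U+1]$. Then $q_U=e^{-S_U-1}$ and $|U|/q_U\le eN/m$, so (13) holds.

If $t_U\le0$ and $\xi_U=1$, then $(p,\mathtt B)$ is present throughout $[0,1]$, and $X_U$ implies $Y_U$. If $t_U=1$, then $\xi_U$ has conditional mean $q_U$ given $\mathcal F_1$, and $X_U\in\mathcal F_1$. The term of $U$ in (14) is thus at most $|U|\,\mathbb P[X_U,\ t_U=1]$. We cover this event by two others.

The first is that $t_U=1$ and $(p,\mathtt B)$ is present at some time in $(0,1]$. Along a trajectory of the unshifted process, any two values of $\iota$ for which this happens differ by more than $S_U$. Its probability is therefore at most $1/S_U+1/T$.

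The second is that $X_U$ occurs while $(p,\mathtt B)$ is absent throughout $[0,1]$. By Lemma 2(1), type $p$ best responds with $\mathtt B$ on the whole margin of length $\lambda$ above the block, or on the whole margin below it. On $X_U$, at least $\lambda$ rings in $[0,1]$ therefore occur at levels where type $p$ best responds with $\mathtt B$. Conditionally on the past, each such ring belongs to one of its best responders with probability at least $m/N$, and then makes $(p,\mathtt B)$ present. So this event has probability at most $(1-m/N)^\lambda\le e^{-\sqrt m}\le\eta$.

By (10), the units of this step contribute at most
$$\sum_U|U|\,(1/S_U+1/T+\eta)\le CN(\eta+1/T)$$
to (14).

*Step 5: units with $m|U|/N>e^{-S_U}$.* Here we use an agent who adopts $\mathtt B$ shortly after $K$ reaches the unit.

Write $r=r_U$ and $h=r/(4N)$. Let $z_U$ be the upper end of the $r$th lowest edge of $U$. At least $r$ edges of $U$ lie below $z_U$, and at least $2r$ lie above it. By Lemma 2(3), $(p,\mathtt B)$ leads on $[z_U-r,z_U+r]$. Moreover, $U^*$ lies at levels at least $z_U+r$.

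Let $t_U$ be the first time in $[0,1]$ at which $K=z_U$, or $1$ if there is none. Fix $m$ best responders of type $p$. Let $\xi_U$ be the indicator that the clock of at least one of them rings in $(t_U,t_U+h]$ and does not ring in $(t_U+h,t_U+h+1]$. Then
$$1-q_U=\big(1-e^{-1}(1-e^{-h})\big)^m\le e^{-mh/5}\le e^{-m|U|/(80N)}.$$
Hence $q_U/(1-q_U)\ge m|U|/(80N)$ and $q_U\ge ce^{-S_U}$, which gives (13).

Suppose that $X_U$ occurs, that $\xi_U=1$, and that fewer than $r$ rings occur in total during $(t_U,t_U+h]$. Then $K$ stays within $r-1$ of $z_U$ during this period. The agent responsible for $\xi_U=1$ adopts $\mathtt B$ and keeps it until after time $1$. The upward crossing of the block visits $z_U$ no earlier than $t_U$, so its passages of $U^*$ take place after $t_U+h$. Thus $Y_U$ occurs.

The total number of rings in $(t_U,t_U+h]$ is Poisson with mean $r/4$. Consequently,
$$\mathbb E[\xi_U;X_U\setminus Y_U]\le e^{-r/2}\le e^{-|U|/8}.$$
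Since $\eta\le1/2$, we have $S_U\le|U|/16$. By (13), the term of $U$ in (14) is at most $C|U|e^{-|U|/16}\le C$. There are at most $8\eta^2N$ units, which completes the proof of (14). $\square$

### Proof of Proposition 1

We prove the bound for each of the three terms in $\varepsilon$. For any $\eta\in(0,1]$, at most $6P$ edges join different cells. Each unguarded cell has $d^-\le\eta$ throughout or $d^+\le\eta$ throughout. Since $R$ is additive over disjoint sets of edges, Lemma 6 shows that all edges outside the guarded cells contribute at most
$$CN\big(\sqrt{P/N}+\eta+1/T\big).\tag{15}$$

*The term $\sqrt{P/N}+\zeta H$.* Take $\eta=\sqrt{P/N}$. On a $\mathtt B$-guarded cell, $d^+$ is zero when the leader is present and at most $\zeta$ otherwise. The same holds for $d^-$ on an $\mathtt A$-guarded cell. Apply Lemmas 6 and 4(2), and add (15).

*The term $m^{-1/2}$.* For $m<4$ the claim is trivial. Always $\sqrt{P/N}\le m^{-1/2}$. If $N<m^{3/2}$, then also $H\le N/m^2\le m^{-1/2}$, so the previous bound applies. Otherwise take $\eta=m^{-1/2}$ and combine (15) with Lemmas 7 and 4(1).

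*The term $N^{-1/3}+\zeta$.* Each best responder's choice changes across at most one edge, so $d_{\mathtt B}$ has total variation at most $2$. A greedy partition splits the levels into at most $2N^{1/3}+1$ intervals, on each of which $d_{\mathtt B}$ oscillates by at most $N^{-1/3}$.

On each interval, either $d_{\mathtt B}\ge-N^{-1/3}$ throughout or $d_{\mathtt B}<0$ throughout. By (3), $d^-\le N^{-1/3}$ in the first case and $d^+\le\zeta$ in the second. Apply Lemma 6 to the two families and add the edges between the intervals. $\square$

### Proof of Theorem 2

In the unshifted clocked process, let $\widetilde D_i$ be the amplitude of $x$ on $[i,i+1]$, and $\nu_i$ the number of rings there. The event that at least $TN$ rings occur by time $2T$ has probability at least $1/2$ and is independent of the discrete chain.

The rings in $[i,i+1]$ belong to at most $2+\nu_i/N$ rounds. On the event above, using $\widetilde D_i\le1$,
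$$\sum_{j<T}D_j\le\sum_{i<2T}(2+\nu_i/N)\widetilde D_i\le\sum_{i<2T}\big(3\widetilde D_i+|\nu_i/N-1|\big).$$
Since $\mathbb E|\nu_i/N-1|\le N^{-1/2}\le\varepsilon$, Proposition 1 gives
$$\frac1T\sum_{j<T}\mathbb ED_j\le\frac{12}N\,\mathbb ER(\mathcal E_0)+4\varepsilon\le C(\varepsilon+1/T).$$

Summing (5) and using $G_0,G_1\le1$,
$$(1-e^{-1})\sum_{j<T}\mathbb EG_j\le2+2\sum_{j<T}\mathbb ED_j+4T\zeta/m.$$
As $\zeta/m\le\varepsilon$, this proves (2). For the last assertion, start from $\mu$ and let $T\to\infty$. $\square$

### Proof of Theorem 3

We use the stationary discrete chain and may assume that $N$ is large. Fix $\eta\in(0,1]$ and put $r=\lceil\eta N\rceil$. Let $b(z)$ be the drift at level $z$ when the leader is present.

There are at most $3/\kappa$ pieces, and on each of them $b$ is affine with slope $-1/N$. Thus $|b|\le\eta$ at no more than $2\eta N+1$ levels of a piece. The remaining levels of the piece form at most two intervals, one with $b>\eta$ and one with $b<-\eta$. Cut each into segments of $2r$ edges and a shorter remainder.

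At most $C(\eta N+1)/\kappa$ edges lie outside the segments. Choose $\eta$ small enough, in terms of $\kappa$ and $\delta$, that $D_0>\delta$ forces $K$ to cover a whole segment during round $0$.

Say that a *traversal* of a segment starts at index $k$ if $K(k)$ is one of its ends and $K$ then stays in its interior until it reaches the other end. Upward and downward traversals alternate. By stationarity, the probability that one starts at a given index is therefore the same for both directions.

Consider a segment with $b<-\eta$ and leader $(p,s)$. The case $b>\eta$ is symmetric. An upward traversal lasts at least $2r$ steps. Except with probability $(1-\kappa)^r$, a best responder of type $p$ is activated in the first $r$ steps. By Lemma 2(1), the leader then stays present until the traversal ends.

After these $r$ steps, $K$ must still rise by at least $r$. By (9), $e^{\eta K}$ is a supermartingale while $K$ is in the segment and the leader is present. The remaining rise thus has probability at most $e^{-\eta r}$. A union bound over indices, segments, and directions gives
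$$\mathbb P_\mu[D_0>\delta]\le2N^2\big((1-\kappa)^r+e^{-\eta r}\big),$$
which is exponentially small.

For the regret, choose an integer $T$ with $e^{-T}\le\delta/8$. Let $\nu$ be the proportion of agents not activated in the first $T$ rounds. As in the proof of Lemma 3,
$$G_T\le\nu+2\sum_{j<T}D_j+\max_{k<TN}\rho(k).$$
Each of the following events has exponentially small probability:

- $\nu>\delta/4$, by McDiarmid's inequality, since $\mathbb E\nu\le e^{-T}$ and each activation changes $\nu$ by at most $1/N$;
- $D_j>\delta/(4T)$ for some $j<T$, by the first part of the proof;
- $\rho(k)>\delta/4$ for some $k<TN$, by stationarity and (4) with $h=\lfloor\delta N/16\rfloor$.

Outside these events $G_T\le\delta$. Finally, $G_T$ has the law of $G$ under $\mu$. $\square$

### Proof of Corollary 1

The ratio $m/N$ is a fixed positive number. By Lemma 1, continuity, and compactness, there is $\delta>0$ such that $G>\delta$ on $\mathcal X\setminus\mathcal O$. Apply Theorem 3. $\square$

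### Proof of Theorem 4

All expectations are under an arbitrary invariant measure $\mu$.

*Part 1.* Let $N$ be large and odd. Choose $\gamma\in\mathbb Z+\frac12$ with $5\sqrt N\le\gamma\le6\sqrt N\le N/4$. Take $N/2-\gamma$ conformists, with utility $x$ for $\mathtt A$ and $1-x$ for $\mathtt B$, and $N/2+\gamma$ nonconformists with these utilities exchanged.

Put $Y=K-N/2$, which is never zero. Let $Z+N/2$ be the number of conformists playing $\mathtt A$ plus the number of nonconformists playing $\mathtt B$. The update rules give
$$\mathcal LY=-Y-\gamma\operatorname{sgn}Y,\qquad\mathcal LZ=-Z+\tfrac N2\operatorname{sgn}Y,$$
$$W=\tfrac N2-Z\operatorname{sgn}Y,\qquad G=2W|Y|/N^2.$$
From $\mathbb E\mathcal LY^2=0$,
$$2\,\mathbb EY^2+2\gamma\,\mathbb E|Y|=\mathbb EW\le N.\tag{16}$$

The variable $V=Y+2\gamma Z/N$ satisfies $\mathcal LV=-V$ and has jumps of size at most $3/2$. So $\mathbb E\mathcal LV^2=0$ gives $\mathbb EV^2\le9N/8$. Together with $\mathbb EY^2\le N/2$, this yields
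$$\mathbb E|Z|\le\frac N{2\gamma}\big(\mathbb E|V|+\mathbb E|Y|\big)\le\frac N5.$$
Hence $\mathbb EW\ge3N/10$. Now (16), $\gamma\le6\sqrt N$, and $\mathbb E|Y|\le(\mathbb EY^2)^{1/2}$ imply $\mathbb EY^2\ge cN$.

By Taylor's formula, $|y\pm1|^3-|y|^3$ differs from $\pm3y|y|+3|y|$ by at most $1$. Thus $\mathbb E\mathcal L|Y|^3=0$ gives, for large $N$,
$$\mathbb E[W|Y|]\ge\gamma\,\mathbb EY^2-N/3\ge cN^{3/2}.$$
So $\mathbb EG\ge cN^{-1/2}$. By (5) with $\zeta=0$, $\mathbb ED_0\ge\frac12(1-e^{-1})\mathbb EG$. Since $m\ge N/4$, part 1 follows.

*Part 2.* Under $\mu$, all best responders of type 2 play $\mathtt B$. Let $y=x-\tau$, and let $a$ be the number of type-1 agents playing $\mathtt A$. Put $\chi=1$ if the imitators choose $\mathtt A$, and $\chi=-1$ otherwise. Then $\chi=-1$ if $a=0$, and $\chi=1$ if $a=m$. For $0<a<m$, we have $\chi=1$ exactly when $y\le0$.

In $\mathcal L(y\mathbf 1_{a=j})$, the imitators contribute $\mathbf 1_{a=j}(\tau\chi-y+a/N)$. Type 1 contributes at most $m(|y|+1/N)$ in absolute value. Therefore
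$$\big|\mathbb E[\chi;a=j]\big|\le\omega,\qquad\text{where }\omega=\frac{(m+1)\mathbb E|y|+2m/N}{\tau}.$$
Put $\alpha_j=\mu(a=j,\ y\le0)$ and $\beta_j=\mu(a=j,\ y>0)$. Then $\beta_0\le\omega$, and $\alpha_j\le\beta_j+\omega$ for every $j$.

The stationary flows between $a=j$ and $a=j+1$ balance, so $(j+1)\beta_{j+1}=(m-j)\alpha_j$. By induction, every $\alpha_j$ and $\beta_j$ is at most $\omega$ times a constant depending only on $m$. These numbers sum to one, so $\omega$ is bounded below in terms of $m$.

Since $\tau\ge\zeta_*/2$, there is $\delta=\delta(m,\zeta_*)>0$ such that $\mathbb E|y|\ge2\delta$ for large $N$. As $|y|\le1$, this gives $\mu(|y|\ge\delta)\ge\delta$.

When $y\ne0$, the imitators playing the worse strategy have regret $|y|/2$ and form a population proportion of at least $\tau-m/N$. Hence $\mathbb EG\ge(\tau-m/N)\delta$.

For the amplitude, put $h=\lfloor\delta N/3\rfloor$ and suppose $|y(0)|\ge\delta$. The sign of $y$ does not change during the first $2h$ steps. With probability at least $1-e^{-h/N}$, a type-1 agent is activated in the first $h$ of them. In that case, each of the next $h$ steps moves $x$ toward $\tau$ with conditional probability at least $\tau$, and none moves it away. Thus
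$$\mathbb ED_0\ge\delta\,(1-e^{-h/N})\,\tau h/N.$$
For large $N$, both lower bounds exceed a positive constant depending only on $m$ and $\zeta_*$. $\square$

### Proof of Corollary 2

Sufficiency follows from Theorem 2, because $\varepsilon\le N^{-1/3}+\min\{m^{-1/2},M/N\}$. If the condition fails, there is a subsequence along which $m$ is constant and $M/N$ is bounded away from zero. Theorem 4(2) applies along this subsequence. $\square$
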